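\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}{Claim}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Spectrally normalized generalization bounds are almost tight\\ for ReLU networks of depth three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

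\begin{abstract}
Consider ReLU networks of depth three and width $d$, whose weight matrices have spectral norm at most $1$ and lie within Frobenius distance $R$ of fixed reference matrices. We show that, for a suitable reference, they shatter $d^{-o(1)}\min(d^2,dR^2/\epsilon^2)$ points of the unit ball with margin $\epsilon$, whenever $\epsilon\le d^{-o(1)}\min(1,R)$. This matches the known upper bounds up to the factor $d^{o(1)}$. It also shows that the bound of Daniely and Granot for smooth activations is false for the ReLU, which answers a question they left open. The networks store the labels in a locally decodable code.
\end{abstract}

\section{Introduction}

A long line of work bounds the sample complexity of neural networks by the magnitude of the weights rather than by their number (e.g.\ \cite{nts,bft,nbs,grs,agnz,dg19,vss,ms,dg24,lx,shamir26}). These bounds typically have two factors. The first is the product of the spectral norms, which sets the scale of the output and is needed already for linear networks. The second involves the width or other norms of the weights. To isolate the second factor, we ask how many points a network can label arbitrarily, with margin $\epsilon$, when all its spectral norms are at most $1$.

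Take networks of constant depth and width $d$ on the unit ball, in which each matrix is within Frobenius distance $R$ of a reference matrix, such as the initialization. Counting parameters bounds the number of points by $\tilde O(d^2)$ \cite{bhlm}. The spectrally normalized bound of Bartlett, Foster and Telgarsky \cite{bft} gives $\tilde O(dR^2/\epsilon^2)$; see also \cite{nbs}. For linear predictors the answer is only of order $R^2/\epsilon^2$, and there has been good reason to suspect that the extra factor $d$ is an artifact. Daniely and Granot \cite{dg19} removed it, at every constant depth, for smooth activations such as $\ln(1+e^t)$. Their inputs are in $[-1,1]^d$, and in that normalization they improved $\tilde O(d^2R^2/\epsilon^2)$ to $\tilde O(dR^2/\epsilon^2)$. They left the ReLU as an open question, and later removed the factor $d$ for ReLU networks of depth two \cite{dg24}.

A similar gap appears when the width is unrestricted and the $j$'th matrix has Frobenius norm at most $b_j$. At depth two the sample complexity is of order $b_1^2/\epsilon^2$ \cite{nts,vss}. For deeper networks, Shamir \cite{shamir26} recently proved the bound $\tilde O\big(\sum_j b_j^2b_{j+1}^2/\epsilon^4\big)$, in which the norms of adjacent layers multiply.

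As far as we know, the best lower bounds for scalar-valued ReLU networks with bounded spectral norms come from depth two \cite{dg19,vss}. They are therefore at most of order $R^2/\epsilon^2$ or $b_1^2/\epsilon^2$, up to logarithms. Under spectral constraints alone they are linear in the width \cite{vss}, while the upper bounds for deep networks are quadratic. The larger lower bounds of \cite{ms,dg24} use general Lipschitz maps, which do not act coordinatewise.

We show that the factor $d$ and the product of Frobenius norms are both necessary, up to subpolynomial factors, already at depth three.

\paragraph{Main Results.}
Let $\sigma(t)=\max(t,0)$, applied coordinatewise. A network of depth $L$ computes
\[
f_W(\x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1\x)\cdots),
\]
where $W_L$ has one row. It has width $d$ if $W_1,\ldots,W_{L-1}$ are $d\times d$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For a reference network $W^0$ of depth $L$ and width $d$, let
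\[
\cn(W^0,R)=\left\{f_W \;:\; \|W_i\|\le 1\text{ and }\|W_i-W_i^0\|_F\le R\text{ for all }i\in[L]\right\}.
\]
A class \emph{shatters $X$ with margin $\epsilon$} if for every $y:X\to\{\pm1\}$ it contains a function $f$ with $y(\x)f(\x)\ge\epsilon$ for all $\x\in X$. This gives a lower bound for every learning algorithm. Indeed, label $X$ at random and draw examples uniformly from it. Some function in the class has margin $\epsilon$ on all of $X$, but an algorithm that sees at most $|X|/2$ examples has expected error at least $1/4$.

We write $\log$ for the logarithm to base $2$, and put
\[
\Lambda(t)=2^{14\sqrt{\log t\,\cdot\,\log\log t}}=t^{o(1)}.
\]
``Large enough'' means larger than a universal constant.

\begin{theorem}\label{thm:main}
For every $L\ge3$ and large enough $d$ there is a network $W^0$ of depth $L$ and width $d$, with spectral norms at most $1$, such that the following holds. For every $R>0$ and $0<\epsilon\le\min(1,R)/\Lambda(d)$, the class $\cn(W^0,R)$ shatters with margin $\epsilon$ a set of at least
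\[
\frac{1}{\Lambda(d)}\min\left(d^2,\frac{dR^2}{\epsilon^2}\right)
\]
points in $[-1/\sqrt d,1/\sqrt d]^d$. Only the first layer needs to differ from $W^0$.
\end{theorem}

For constant $L$, this matches the upper bounds of \cite{bft,bhlm} up to a factor $d^{o(1)}$ (see the end of section \ref{sec:proof}). The range of $\epsilon$ is almost the widest possible, since no point of the unit ball is shattered when $\epsilon>\min(1,LR)$. The depth is the smallest possible, by \cite{dg24}. The reference network is explicit and is not a typical random one, so the theorem concerns bounds that hold for every reference, as those of \cite{bft,dg19,dg24} do.

\begin{corollary}\label{cor:main}
Consider networks of depth three and width $d\to\infty$, with spectral norms at most $1$.
\begin{enumerate}
\item They shatter $d^{2-o(1)}$ points of the unit ball with margin $d^{-o(1)}$. For every fixed $\delta\in(0,1)$, they shatter $d^{2-\delta}$ such points with margin $(\log d)^{-O(1/\delta)}$.
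\item Those within Frobenius distance $R=1$ of a suitable reference shatter $d^{2-o(1)}$ points of $[-1,1]^d$ with margin $1$.
\item For some $R=d^{1/4+o(1)}$, those with Frobenius norms at most $R$ shatter $d^{2-o(1)}$ points of $[-1,1]^d$ with margin $1$.
\end{enumerate}
\end{corollary}

In the settings of items 2 and 3, the bound of \cite{dg19} for smooth activations is $\tilde O(d)$ and $d^{3/2+o(1)}$, respectively. So that bound fails for the ReLU by a polynomial factor, even when the reference is zero.

Our second theorem places no restriction on the width or on the input dimension. Let $\cf(b_1,b_2)$ be the class of depth three networks with spectral norms at most $1$, $\|W_1\|_F\le b_1$ and $\|W_2\|_F\le b_2$.

\begin{theorem}\label{thm:frob}
Let $b_2$ be large enough, $b_1\ge b_2$ and $0<\epsilon\le1/\Lambda(b_2^2)$. Then $\cf(b_1,b_2)$ shatters with margin $\epsilon$ a set of at least
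\[
\frac{1}{\Lambda(b_2^2)}\cdot\frac{b_1^2b_2^2}{\epsilon^2}
\]
points in the unit ball of some Euclidean space.
\end{theorem}

The upper bound $O(b_1^2b_2^2/\epsilon^2)$ holds even without spectral constraints on $W_1$ and $W_2$ \cite{nts,grs}. Hence theorem \ref{thm:frob} is tight up to $b_2^{o(1)}$, and in this range those constraints save almost nothing. In particular, when $b_1=b_2=b$, the term $b^4$ in the bound of \cite{shamir26} cannot be improved to $b^{4-\delta}$, whatever polynomial dependence on $1/\epsilon$ is allowed.

\paragraph{Open Questions.}
The factor $\Lambda$ comes from the rate and the query complexity of Reed--Muller codes. We do not know whether it can be made polylogarithmic. We also do not know whether, with constant depth and spectral norms at most $1$, networks of width $d$ can shatter $d^{1+\Omega(1)}$ points of the unit ball with a \emph{constant} margin. Finally, our results do not determine the dependence on a growing depth, or the case $b_1\ll b_2$ of theorem \ref{thm:frob}.

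\section{Proof of theorems \ref{thm:main} and \ref{thm:frob}}\label{sec:proof}

We split the labels into groups, and store each group in the first layer as a codeword. An input selects a codeword and a label in it. Reading the label from one coordinate of a normalized codeword would give a margin of only about $d^{-1/2}$. We therefore use a code in which each label is the parity of many disjoint small sets of coordinates, which together cover the codeword. These sets depend on the label only through a translation. The first hidden layer performs the translation, and the second computes all the parities.

The decoder is the classical one for Reed--Muller codes \cite{bf,kt,yek}, and we mask the codewords by a random polynomial, as in secret sharing \cite{shamir79}. Locally decodable codes were related to the sampling of smooth functions on the cube by Bri\"et, Dvir and Gopi \cite{bdg}. As in the depth two constructions of \cite{daniely20,vss}, the labels are kept in a centered random matrix, whose spectral norm is far below its Frobenius norm.

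\subsection{Some Facts on Polynomials and Hadamard Matrices}

The facts in this section are standard. Let $q$ be a power of two and let $\F$ be the field with $q$ elements. The degree of a polynomial is its total degree.

\begin{fact}\label{fact:poly}
\begin{enumerate}
\item If $P\in\F[t]$ has degree at most $q-2$, then $\sum_{t\ne0}P(t)=P(0)$.
\item There is a set $S\subset\F^k$ of size $\binom{q-2+k}{k}$ such that every function $S\to\F$ extends to a polynomial of degree at most $q-2$.
\item If $Q$ is a uniformly random polynomial of degree at most $r$ on $\F^{k+1}$, then its values at any $r+1$ distinct points are independent and uniform.
\end{enumerate}
\end{fact}
\begin{proof}
Item 1 holds because $\sum_{t\in\F}t^j=0$ for $0\le j\le q-2$, and the characteristic is $2$. For item 2, a nonzero polynomial of degree less than $q$ does not vanish on all of $\F^k$. So the matrix of values of the $\binom{q-2+k}{k}$ monomials of degree at most $q-2$ has full rank, and we let $S$ index an invertible square submatrix of that size. For item 3, for each of the points there is a product of $r$ affine functions that vanishes at the other $r$ points but not at this one. So evaluation at the $r+1$ points is a surjective linear map.
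\end{proof}

Let $G$ be a group of order $N=2^n$, identified with $\F_2^n$. For $g\in G$ define $\chi_g\in\{\pm1\}^G$ by $\chi_g(g')=(-1)^{\inner{g,g'}}$. The Hadamard matrix $H=H_N$ is given by $H\e_g=\chi_g/\sqrt N$. For $\bc\in\reals^G$ let $\tau_g\bc$ be its translate, $(\tau_g\bc)(g')=\bc(g+g')$. The next fact follows from $\chi_g\chi_{g'}=\chi_{g+g'}$ and the orthogonality of the characters.

\begin{fact}\label{fact:had}
$H$ is symmetric and orthogonal, $H\one=\sqrt N\e_0$, and $H\diag(\chi_g)H\bc=\tau_g\bc$.
\end{fact}

The last fact follows by expanding the power and comparing each term with its Gaussian counterpart.

\begin{fact}[Khintchine]\label{fact:khin}
If $X_1,X_2,\ldots$ are finitely many $2n$-wise independent uniform signs and $\sum_i\beta_i^2\le1$, then $\E\left(\sum_i\beta_iX_i\right)^{2n}\le1\cdot3\cdots(2n-1)\le n^n$.
\end{fact}

\subsection{Proof}

Fix a real number $D$ and a power of two $q$ such that
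\begin{equation}\label{eq:q}
2\log D+2\le q\le D^{1/3}.
\end{equation}
We will take $D=d/2$ for theorem \ref{thm:main} and $D=b_2^2$ for theorem \ref{thm:frob}. Condition \eqref{eq:q} gives $q\ge6\log q+2$, so $q\ge32$. Put
\[
k=\left\lfloor\frac{\log D}{\log q}\right\rfloor-1\ge2,\qquad N=q^{k+1},\qquad n=\log N.
\]
Let $S\subset\F^k$ be the set from fact \ref{fact:poly}. Since $|S|=\prod_{i=1}^k\frac{q-2+i}{i}\ge(q/k)^k$, we have
\begin{equation}\label{eq:params}
\frac Dq<N\le D,\qquad 2n\le q-2,\qquad |S|\ge\frac{D}{q^2k^k},\qquad k^k\le2^{\log D\cdot\log\log D/\log q}.
\end{equation}

Let $G$ be the additive group $\F^k\times\F$, which is isomorphic to $\F_2^n$. We identify $p\in S$ with $(p,0)\in G$. For $v\in\F^k$ let
\[
\ell_v=\{(tv,t):t\in\F,\ t\ne0\}.
\]
These $N/q$ sets have $q-1$ elements each, and they partition $\{(z,t)\in G:t\ne0\}$. We say that $\bc\in\reals^G$ \emph{encodes} $y:S\to\{\pm1\}$ if
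\begin{enumerate}
\item[(a)] $\bc(z,0)=0$ for all $z$, and $\bc(z,t)\in\{\pm1\}$ for all $z$ and all $t\ne0$;
\item[(b)] $\prod_{g\in\ell_v}\bc(p+g)=y(p)$ for all $p\in S$ and $v\in\F^k$;
\item[(c)] $\|H\bc\|_\infty\le q$.
\end{enumerate}

\begin{lemma}[Encoding]\label{lem:enc}
For any $y_1,\ldots,y_N:S\to\{\pm1\}$ there is an $N\times N$ matrix $C$ with $\|C\|\le q\sqrt N$ whose $a$'th column $\bc_a$ encodes $y_a$, for every $a\in[N]$.
\end{lemma}
\begin{proof}
Let $\psi:\F\to\{\pm1\}$ be a nontrivial additive character. It takes each value on half of $\F$. By fact \ref{fact:poly} there are polynomials $P_a$ on $\F^k$, of degree at most $q-2$, with $\psi(P_a(p))=y_a(p)$ for all $p\in S$. Let $Q_1,\ldots,Q_N$ be independent uniformly random polynomials on $\F^{k+1}$ of degree at most $q-3$. Define $\bc_a(z,0)=0$ and
\[
\bc_a(z,t)=\psi\big(P_a(z)+tQ_a(z,t)\big)\qquad\text{for }t\ne0.
\]
Then (a) holds. For $p\in S$ and $v\in\F^k$, the polynomial $t\mapsto P_a(p+tv)+tQ_a(p+tv,t)$ has degree at most $q-2$ and equals $P_a(p)$ at $t=0$. By fact \ref{fact:poly}, its values at the nonzero $t$ sum to $P_a(p)$. Applying $\psi$ gives (b).

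By item 3 of fact \ref{fact:poly}, any $q-2$ of the nonzero entries of $\bc_a$ are independent uniform signs. The columns are independent and $2n\le q-2$, so the nonzero entries of $C$ are $2n$-wise independent uniform signs. The lemma now follows from two claims, whose failure probabilities sum to less than $1$.

\begin{claim}
The probability that some column violates (c) is at most $n^{-n}$.
\end{claim}
\begin{proof}
The rows of $H$ are unit vectors. By fact \ref{fact:khin} and Markov's inequality, a given entry of $HC$ exceeds $q$ in absolute value with probability at most $n^n/q^{2n}$. There are $N^2=4^n$ entries, and $(4n/q^2)^n\le n^{-n}$ since $q\ge2n$.
\end{proof}

\begin{claim}
The probability that $\|C\|>q\sqrt N$ is at most $2^{-n}$.
\end{claim}
\begin{proof}
With the convention $a_{n+1}=a_1$,
\[
\|C\|^{2n}\le\tr\left((C^TC)^n\right)=\sum_{a_1,\ldots,a_n\in[N]}\ \sum_{g_1,\ldots,g_n\in G}\ \prod_{i=1}^nC_{g_i,a_i}C_{g_i,a_{i+1}}.
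\]
The expectation of a term is $0$ or $1$, and it is $0$ unless each entry of $C$ appears in the term an even number of times. In that case the closed walk $a_1,g_1,a_2,\ldots,g_n,a_1$ in the complete bipartite graph on $[N]$ and $G$ uses at most $n$ distinct edges. It therefore visits at most $n+1$ distinct vertices.

Such a walk is determined by the pattern of equalities among the $a_i$, the pattern of equalities among the $g_i$, and the identities of the distinct vertices. There are at most $n^n$, $n^n$ and $N^{n+1}$ choices for these. Hence
\[
\E\|C\|^{2n}\le n^{2n}N^{n+1}=(2n^2N)^n.
\]
By Markov's inequality, the probability in question is at most $(2n^2/q^2)^n\le2^{-n}$.
\end{proof}
This proves the lemma.
\end{proof}

Next we build a fixed network that reads any label from any encoding. Below, $|\cdot|$ is applied coordinatewise.

\begin{lemma}[Decoding]\label{lem:dec}
There are an $N\times N$ matrix $V$ and a vector $\bu\in\reals^N$, with $\|V\|\le1$ and $\|\bu\|\le1$, such that whenever $\bc$ encodes $y$ and $p\in S$,
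\[
\bu^T\sigma\left(V\left|H\left(\frac{\bc}{\sqrt N}+q\e_p\right)\right|\right)=\frac{y(p)}{4q^2}.
\]
\end{lemma}
\begin{proof}
The first step is the principle behind Fourier holography: taking absolute values in the Fourier domain moves a large spike to the origin, and the rest of the signal moves with it.

\begin{claim}\label{claim:shift}
$H\left|H\left(\bc/\sqrt N+q\e_p\right)\right|=\tau_p\bc/\sqrt N+q\e_0$.
\end{claim}
\begin{proof}
We have $H(\bc/\sqrt N+q\e_p)=(H\bc+q\chi_p)/\sqrt N$. By (c), multiplying this vector by $\diag(\chi_p)$ makes all its entries nonnegative. So its absolute value is $(\diag(\chi_p)H\bc+q\one)/\sqrt N$. Now apply $H$ and use fact \ref{fact:had}.
\end{proof}

The second step writes parity as a combination of ReLUs. Let $\alpha_0=1$, $\alpha_1=-3$, and $\alpha_i=4(-1)^i$ for $2\le i\le q-1$.

\begin{claim}\label{claim:parity}
For $\nu\in\{0,\ldots,q-1\}$ we have $\sum_{i=0}^{q-1}\alpha_i\sigma(\nu+1-i)=(-1)^\nu$.
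\end{claim}
\begin{proof}
At $\nu=0$ the sum is $\alpha_0=1$. For $\nu\ge1$, passing from $\nu-1$ to $\nu$ changes it by $\alpha_0+\cdots+\alpha_\nu=2(-1)^\nu$.
\end{proof}

Index the $N$ neurons by the pairs $(v,i)$ with $v\in\F^k$ and $0\le i\le q-1$. Define a matrix $U$ and the vector $\bu$ by
\[
(U\bw)_{v,i}=-\frac1{2q}\sum_{g\in\ell_v}\bw(g)+\frac{q+1-2i}{2q^2\sqrt N}\,\bw(0),
\qquad
\bu_{v,i}=\frac{\alpha_i}{4\sqrt N},
\]
and let $V=UH$. Since $|\alpha_i|\le4$, we have $\|\bu\|\le1$. The sets $\ell_v$ are disjoint, so the first summand of $U$ is block diagonal, apart from zero columns. Its blocks are $q\times(q-1)$ with all entries $-1/(2q)$, so its norm is at most $1/2$. The second summand has a single nonzero column, of norm at most $(q+1)/(2q^2)\le1/2$. Hence $\|V\|=\|U\|\le1$.

Let $\bw=\tau_p\bc/\sqrt N+q\e_0$. By claim \ref{claim:shift}, the quantity in the lemma is $\bu^T\sigma(U\bw)$. Let $\nu_v$ be the number of $g\in\ell_v$ with $\bc(p+g)=-1$. By (a),
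\[
\bw(0)=q\qquad\text{and}\qquad\sum_{g\in\ell_v}\bw(g)=\frac{q-1-2\nu_v}{\sqrt N}.
\]
Therefore $(U\bw)_{v,i}=(\nu_v+1-i)/(q\sqrt N)$. By (b), $(-1)^{\nu_v}=y(p)$ for each of the $N/q$ values of $v$. Claim \ref{claim:parity} then gives
\[
\bu^T\sigma(U\bw)=\frac1{4qN}\sum_{v\in\F^k}(-1)^{\nu_v}=\frac{y(p)}{4q^2}.\qedhere
\]
\end{proof}

Combining the two lemmas gives a version of theorem \ref{thm:main} in which $q$ is a free parameter. We will use $|t|=\sigma(t)+\sigma(-t)$ and the positive homogeneity of $\sigma$. We will also use $\|[A_1,\ldots,A_T]\|^2\le\sum_i\|A_i\|^2$ for matrices placed side by side.

\begin{lemma}\label{lem:main}
Let $L\ge3$ and $D=d/2$, and let $q$ satisfy \eqref{eq:q}. There is a network $W^0$ of depth $L$ and width $d$, with spectral norms at most $1$, such that for every $R>0$ and $0<\epsilon\le\min(1,R)/q^5$, the class $\cn(W^0,R)$ shatters with margin $\epsilon$ at least
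\[
\frac1{4q^{12}k^k}\min\left(d^2,\frac{dR^2}{\epsilon^2}\right)
\]
points in $[-1/\sqrt d,1/\sqrt d]^d$. Only the first layer needs to differ from $W^0$.
\end{lemma}
\begin{proof}
It suffices to treat $L=3$. For larger $L$, insert identity matrices after the second hidden layer; they do not change its nonnegative output. All dimensions below are at most $2N\le d$, and we pad with zeros. The reference network is
\[
W_1^0=\frac12\begin{bmatrix}0&I_N\\0&-I_N\end{bmatrix},\qquad
W_2^0=\frac1{\sqrt2}[V,V],\qquad
W_3^0=\bu^T.
\]
Its spectral norms are at most $1$, and it does not depend on $R$ or $\epsilon$.

Let $\theta=q^5\epsilon\le\min(1,R)$ and $M=\min(N,\lfloor R^2/\theta^2\rfloor)\ge1$. Fix an enumeration of $G$ by $[N]$, so that $H\e_a$ is defined for $a\in[N]$. The points to be shattered are
\[
\x_{a,p}=\sqrt{\frac Nd}\begin{bmatrix}H\e_a\\ \theta H\e_p\end{bmatrix},\qquad a\in[M],\ p\in S.
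\]
They are distinct, and their entries have absolute value at most $1/\sqrt d$. By \eqref{eq:params}, their number is
\[
M|S|\ge\min\left(\frac d{2q},\frac{R^2}{2q^{10}\epsilon^2}\right)\frac d{2q^2k^k}\ge\frac1{4q^{12}k^k}\min\left(d^2,\frac{dR^2}{\epsilon^2}\right).
\]

Let $y_a(p)$ be the desired label of $\x_{a,p}$. Apply lemma \ref{lem:enc}, with $y_a$ arbitrary for $a>M$, and replace the last $N-M$ columns by zeros. The resulting matrix $C$ satisfies $\|C\|\le q\sqrt N$ and $\|C\|_F\le\sqrt{MN}$. Put
\[
A=\left[\frac{\theta}{2q\sqrt N}HCH,\ \frac12I_N\right],\qquad
W_1=\begin{bmatrix}A\\-A\end{bmatrix},\qquad W_2=W_2^0,\qquad W_3=W_3^0.
\]
Both blocks of $A$ have norm at most $1/2$, so $\|W_1\|^2=2\|A\|^2\le1$. Also,
\[
\|W_1-W_1^0\|_F=\frac{\sqrt2\,\theta}{2q\sqrt N}\|C\|_F\le\theta\sqrt M\le R.
\]
Thus $f_W\in\cn(W^0,R)$. Since $H^2=I_N$,
\[
A\x_{a,p}=\sqrt{\frac Nd}\cdot\frac\theta{2q}\,H\left(\frac{\bc_a}{\sqrt N}+q\e_p\right).
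\]
Moreover, $W_2\sigma(W_1\x)=V|A\x|/\sqrt2$ for every $\x$. Lemma \ref{lem:dec}, together with $N\ge d/(2q)$ and $q\ge32$, now gives
\[
y_a(p)f_W(\x_{a,p})=\frac1{\sqrt2}\sqrt{\frac Nd}\cdot\frac\theta{2q}\cdot\frac1{4q^2}\ge\frac\theta{16q^{7/2}}\ge\frac\theta{q^5}=\epsilon.\qedhere
\]
\end{proof}

It remains to choose $q$. Let $s=\sqrt{\log D\cdot\log\log D}$ and $q=2^{\lceil s\rceil}$. For large enough $D$, condition \eqref{eq:q} holds and $s\ge14$. By \eqref{eq:params} we have $k^k\le2^s$, and hence
\begin{equation}\label{eq:loss}
q^5\le4q^{12}k^k\le2^{14+13s}\le\Lambda(D).
\end{equation}

\begin{proof}[Proof of theorem \ref{thm:main}]
Apply lemma \ref{lem:main} with this choice of $q$, and use \eqref{eq:loss} and $\Lambda(d/2)\le\Lambda(d)$.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:main}]
Theorem \ref{thm:main} with $R=\sqrt d$ and $\epsilon=1/\Lambda(d)$ gives $d^2/\Lambda(d)$ points, which proves the first part of item 1. For the second part, let $q$ be the smallest power of two that is at least $(\log d)^{2/\delta}$. When $d$ is large in terms of $\delta$, condition \eqref{eq:q} holds with $D=d/2$, and $4q^{12}\le d^{\delta/2}$. Also, $k^k\le d^{\delta/2}$ by \eqref{eq:params}. Now apply lemma \ref{lem:main} with $R=\sqrt d$ and $\epsilon=q^{-5}$.

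For item 2, apply theorem \ref{thm:main} with $R=1$ and $\epsilon=1/\sqrt d$, and multiply the points by $\sqrt d$.

For item 3, take the networks from the first part of item 1. Their matrices $W_1$ and $W_2$ have Frobenius norm at most $\sqrt d$, and $\|W_3\|_F\le1$. Let $R=d^{1/4}\sqrt{\Lambda(d)}$. Multiply $W_1$ and $W_2$ by $R/\sqrt d\le1$, and multiply the points by $\sqrt d$. All Frobenius norms are now at most $R$, and the margin is $R^2/(\sqrt d\,\Lambda(d))=1$.
\end{proof}

For theorem \ref{thm:frob}, many copies of the first layer share one decoder. To merge them with no loss of margin, we use the fact that all columns of a Hadamard matrix have the same absolute value. The same property of sign matrices underlies the lower bound of \cite{vss}.

\begin{proof}[Proof of theorem \ref{thm:frob}]
Let $D=b_2^2$ and choose $q$ as in \eqref{eq:loss}. Then $N\le b_2^2\le b_1^2$ and $q^5\epsilon\le1$. Let $J\ge1$ be the largest power of two with $JN\le b_1^2$, and put
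\[
T=\left\lfloor\frac1{q^{10}\epsilon^2}\right\rfloor\ge1,\qquad\theta=\frac1{\sqrt T}\in[q^5\epsilon,1].
\]
The points to be shattered are
\[
\x_{j,a,p}=\frac1{\sqrt2}\,\e_j\otimes\begin{bmatrix}\e_a\\ \theta\e_p\end{bmatrix}\in\reals^J\otimes\reals^{TN+N},\qquad j\in[J],\ a\in[TN],\ p\in S.
\]
They are distinct and lie in the unit ball. By \eqref{eq:params} and \eqref{eq:loss}, their number is
\[
JN\cdot T\cdot|S|\ge\frac{b_1^2}2\cdot\frac1{2q^{10}\epsilon^2}\cdot\frac{b_2^2}{q^2k^k}\ge\frac{b_1^2b_2^2}{\Lambda(b_2^2)\,\epsilon^2}.
\]

Let $y_{j,a}(p)$ be the desired labels. For each $j$, apply lemma \ref{lem:enc} $T$ times and place the results side by side. This gives an $N\times TN$ matrix $C_j$ with $\|C_j\|\le q\sqrt{TN}$, whose $a$'th column $\bc_{j,a}$ encodes $y_{j,a}$. Put
\[
A_j=\left[\frac\theta{2q\sqrt N}HC_j,\ \frac12H\right],\qquad
A=(H_J\otimes I_N)\diag(A_1,\ldots,A_J),\qquad
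B=\frac{\one_J^T}{\sqrt J}\otimes I_N,
\]
and define the network by
\[
W_1=\begin{bmatrix}A\\-A\end{bmatrix},\qquad W_2=\frac1{\sqrt2}[VB,VB],\qquad W_3=\bu^T.
\]
Both blocks of $A_j$ have norm at most $1/2$, the matrix $H_J\otimes I_N$ is orthogonal, and $\|B\|=1$. So all three spectral norms are at most $1$. The rank of $W_1$ is at most $JN\le b_1^2$, and the rank of $W_2$ is at most $N\le b_2^2$. Hence $\|W_1\|_F\le b_1$ and $\|W_2\|_F\le b_2$, so $f_W\in\cf(b_1,b_2)$.

Finally,
\[
A\x_{j,a,p}=(H_J\e_j)\otimes\bw,\qquad\text{where}\qquad\bw=\frac\theta{2\sqrt2\,q}\,H\left(\frac{\bc_{j,a}}{\sqrt N}+q\e_p\right).
\]
Since $|H_J\e_j|=\one_J/\sqrt J$, we get $B|A\x_{j,a,p}|=|\bw|$. By lemma \ref{lem:dec},
\[
y_{j,a}(p)f_W(\x_{j,a,p})=\frac{y_{j,a}(p)}{\sqrt2}\,\bu^T\sigma(V|\bw|)=\frac\theta{16q^3}\ge\frac{q^2\epsilon}{16}\ge\epsilon.\qedhere
\]
\end{proof}

We end by deriving the matching upper bounds from the literature. Suppose that $\cn(W^0,R)$ shatters $m$ points of the unit ball with margin $\epsilon$. ReLU networks with $L$ layers and at most $Ld^2$ weights have VC dimension $O(L^2d^2\log(Ld))$ \cite{bhlm}, which bounds $m$.

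Next, the Euclidean norms of the rows of $W_i-W_i^0$ sum to at most $\sqrt dR$. By \cite[Theorem 3.3]{bft}, the vectors of outputs on the $m$ points therefore have a Euclidean cover of radius $\eta$ whose size has natural logarithm at most $mL^3dR^2\ln(2d^2)/\eta^2$. Take $\eta=\epsilon\sqrt m/4$. Every labeling then differs in at most $m/16$ places from the sign pattern of some element of the cover, so the cover has $2^{\Omega(m)}$ elements. Hence $m=O(L^3dR^2\log(d)/\epsilon^2)$.

Lastly, the Rademacher complexity of $\cf(b_1,b_2)$ on $m$ points of the unit ball is $O(b_1b_2/\sqrt m)$ by \cite[Theorem 1]{grs}. It is at least $\epsilon$ on a set that is shattered with margin $\epsilon$, so such a set has $O(b_1^2b_2^2/\epsilon^2)$ points.

\end{document}
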